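\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf Short Proofs of Stability for Open Federated Learning Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) with a set of clients that changes during training. For smooth and strongly convex losses, Sun, Fernando, Chen and Shahrampour gave explicit radii of second-moment stability for local SGD and local Adam. We prove both theorems, with their original radii, by expanding one squared norm in each case. For SGD, we compare the iterate with the origin instead of the minimizer. The proof takes a few lines, has no cases, and yields a smaller radius. For Adam, we write the update as an SGD step plus a bounded error, which removes the need for an auxiliary Lyapunov function.
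\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train copies of a model on their own data, and a server periodically replaces these copies by an average. The system is called \emph{open} if clients can arrive and depart while training is under way. The objective of an open system keeps changing, so one asks whether the model stays bounded instead of whether it converges.

Sun, Fernando, Chen and Shahrampour \cite{sun} formalized this question and answered it in two main theorems, one for SGD and one for Adam. Their SGD proof reduces to the largest learning rate and to condition number at least three. It then applies a strengthened co-coercivity inequality, maximizes a quadratic in the gradient norm, separates small and large iterates, and maximizes a second quadratic. Their Adam proof builds a Lyapunov function from the loss, the momentum and the preconditioner. It shows that this function contracts, with the help of a lemma from \cite{cada}, and then compares it from both sides with the squared distance to the minimizer.

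In this work, we show that these steps can be avoided. We make two contributions.
\begin{itemize}
\item \textbf{[A short proof for SGD]} We derive \cite[Theorem 2]{sun} directly from the quadratic upper and lower bounds on the loss. One computation covers all admissible learning rates, condition numbers and iterates, and it improves the radius.
\item \textbf{[A short proof for Adam]} We derive \cite[Theorem 3]{sun}, with its exact constants, from a one-step bound on the distance to the minimizer. The contraction factor in this bound is smaller than that of \cite{sun} by a factor of the condition number.
\end{itemize}
The proofs are given in full in Section \ref{sec:proofs} and invoke no result from the works cited below.

\subsection{Related Work}
We review the closest results and the sources of our ingredients.

\noindent\textbf{Open multi-agent networks.}
Hendrickx and Rabbat \cite[Section V-A]{hr} found a ball that is invariant under gradient descent with changing losses. The SGD proof in \cite{sun} is a stochastic version of their argument. The bound on the loss at the origin that we use also appears in \cite[proof of Theorem 1]{hr}, where it serves to locate the minimizer of a sum. Deplano et al.\ \cite{deplano} later studied open systems through the distance to a moving solution set. We know of no proof of the two stability theorems other than those in \cite{sun}.

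\noindent\textbf{Bounded iterates of gradient methods.}
Measuring a gradient step against an arbitrary reference point is a classical device \cite{nesterov,fista}. Orvieto, Lacoste-Julien and Loizou \cite[Proposition 1]{orvieto} bound the iterates of SGD with Polyak-type steps through the largest suboptimality of one fixed point. Our SGD proof applies this device at the origin, and we claim no novelty for the device itself. That bounded gradients confine the iterates of a strongly convex problem is also known; see Rakhlin, Shamir and Sridharan \cite{rss}.

\noindent\textbf{Adaptive methods.}
The variant of Adam \cite{adam} studied in \cite{sun} is the AMSGrad-type \cite{amsgrad} recursion of \cite{cada}. Bounds on the momentum, the preconditioner and the step length are standard in this literature, and we reprove the ones we need. Dereich, Do and Jentzen \cite{ddj} recently obtained uniform a priori bounds for Adam on a class of strongly convex problems. Our concern is the explicit radius of \cite{sun}, under the bounded-gradient assumption made there.

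\section{Problem Formulation}
{\bf Notation:} The Euclidean inner product and norm on $\R^d$ are $\inn{\cdot,\cdot}$ and $\norm{\cdot}$, and $\Bb(0,r)$ is the closed ball of radius $r$ about the origin. Coordinate $j$ of a vector $v$ is $[v]_j$. Squares and maxima of vectors are taken coordinatewise.

\subsection{Open Federated Learning Architecture}
We use the model of \cite{sun}. Client $i$ has a loss $f_i:\R^d\to\R$, and it is \emph{eligible} from the first broadcast that it receives until it departs. In a \emph{local iteration}, each eligible client applies one optimizer step to its model $x_i^{(k)}$. In a \emph{communication iteration}, the server broadcasts a possibly random convex combination of the eligible models, and every present client adopts it. At least one client is eligible at each communication.

\subsection{Local Optimization Methods}
We fix a client and drop its index. Let $g^{(k)}$ be its stochastic gradient at $x^{(k)}$, and write $\E_k=\E[\,\cdot\,|\,x^{(k)}]$. With learning rate $\eta>0$, the SGD step is
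\begin{equation}
x^{(k+1)}=x^{(k)}-\eta g^{(k)}.
\end{equation}
Adam has parameters $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. It starts from $h=\hat v=0$, and its step is
\begin{equation}\label{eq:adam}
\begin{aligned}
h^{(k+1)}&=\beta_1h^{(k)}+(1-\beta_1)g^{(k)},\\
\hat v^{(k+1)}&=\max\big\{\hat v^{(k)},\ \beta_2\hat v^{(k)}+(1-\beta_2)(g^{(k)})^2\big\},\\
x^{(k+1)}&=x^{(k)}-\eta\big(\epsilon I+\operatorname{diag}\hat v^{(k+1)}\big)^{-1/2}h^{(k+1)}.
\end{aligned}
\end{equation}

\subsection{Stability in Open FL Systems}
\begin{definition}[\cite{sun}]\label{def:stability}
An optimizer is stable in the second moment, with radius $R<\infty$, if there is an index $k_0$ such that for every $k\ge k_0$,
\[
\norm{x^{(k)}}\le R\quad\Longrightarrow\quad \E_k\norm{x^{(k+1)}}^2\le R^2 .
\]
\end{definition}
All of our stability results hold with $k_0=0$.

\subsection{Technical Assumptions}
The assumptions on each local loss $f$ are those of \cite{sun}.

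\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. Thus, for all $x,y\in\R^d$,
\begin{equation}\label{eq:quad}
\frac\mu2\norm{y-x}^2\le f(y)-f(x)-\inn{\nabla f(x),y-x}\le\frac L2\norm{y-x}^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:ball}
The minimizer $x^\star$ of $f$ lies in $\Bb(0,r)$, and $f(x^\star)=0$.
\end{assumption}
The condition $f(x^\star)=0$ can always be met by subtracting a constant. We write $\kappa=L/\mu$ for the condition number.

\section{Main Results}
Our results carry the same numbers as their counterparts in \cite{sun}.

\subsection{System-wide Stability}
As observed in \cite{sun}, it is enough to analyze one step of one client.

\begin{proposition}\label{prop:system}
Suppose that all local optimizers are stable with the same $R$ and $k_0$, and that all eligible models lie in $\Bb(0,R)$ at an iteration $k\ge k_0$. If this is a local iteration, then $\E[\norm{x_i^{(k+1)}}^2\,|\,x_i^{(k)}]\le R^2$ for every eligible client $i$. Otherwise, $\norm{x_i^{(k+1)}}\le R$ for every client that receives the broadcast.
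\end{proposition}
\begin{proof}
The first claim is Definition \ref{def:stability}. The second holds because $\Bb(0,R)$ is convex.
\end{proof}

The radii below depend only on parameters that all clients share, so Proposition \ref{prop:system} applies to them.

\subsection{Open FL System Stability - SGD}
\begin{assumption}\label{as:sgd}
At every local step, $\E_k g^{(k)}=\nabla f(x^{(k)})$ and $\E_k\norm{g^{(k)}-\nabla f(x^{(k)})}^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{as:f}, \ref{as:ball} and \ref{as:sgd} hold, let $\eta\in(0,1/L]$, and put $R_0=\sqrt{\kappa r^2+\eta\sigma^2/\mu}$. Every SGD step satisfies
\begin{equation}\label{eq:sgd-drift}
\E_k\norm{x^{(k+1)}}^2\le(1-\eta\mu)\norm{x^{(k)}}^2+\eta\mu R_0^2 .
\end{equation}
Consequently, SGD is stable with every radius $R\ge R_0$, and in particular with the radius of \cite{sun},
\begin{equation}\label{eq:sgd-radius}
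R=r+\sqrt{\max(3,\kappa)}\sqrt{2r^2+\sigma^2/L^2}.
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof-sgd}. Its idea is that the origin is a fairly good point for every client, since $f(0)\le Lr^2/2$. Unlike in \eqref{eq:sgd-radius}, the noise term in $R_0$ vanishes as $\eta\to0$.

Inequality \eqref{eq:sgd-drift} also holds outside the ball, so it can be iterated. For a fixed initial model and a fixed schedule of arrivals, departures and averaging weights, induction and convexity of $\norm{\cdot}^2$ give $\E\norm{x_i^{(k)}}^2\le\max\{\norm{x^{(0)}}^2,R_0^2\}$ for all $k$ and all eligible $i$.

\subsection{Open FL System Stability - Adam}
\begin{assumption}\label{as:adam}
At every local step, $\E_k g^{(k)}=\nabla f(x^{(k)})$ and $\norm{g^{(k)}}\le\sigma$ almost surely.
\end{assumption}
As in \cite{sun}, this bound is imposed at the iterates. It cannot hold on all of $\R^d$ for a strongly convex loss. We abbreviate
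\[
a=\epsilon^{-1/2},\qquad b=(\epsilon+\sigma^2)^{-1/2},\qquad \delta=a-b+2\beta_1b,\qquad \tau=\frac{\eta\sigma^2}{1-\beta_1}.
\]
In this notation, the five constants of \cite{sun} are
\begin{gather*}
C_1=1-2\mu\eta b,\qquad
C_2=(1-C_1)\,\tau a d(1+\beta_1)+\Big(\frac L2+\frac{L\beta_1}{1-\beta_1}\Big)\frac{\eta^2d}{(1-\beta_2)(1-\beta_1^2/\beta_2)},\\
C_3=\tau(\beta_1a-db),\qquad C_4=\tau a(d+\beta_1),\qquad C_5=\frac{1+\kappa C_1}{1-\kappa C_1}.
\end{gather*}

\begin{theorem}\label{thm:adam}
Let Assumptions \ref{as:f}, \ref{as:ball} and \ref{as:adam} hold, and let $\eta>0$. Every Adam step satisfies
\begin{equation}\label{eq:adam-drift}
\E_k\norm{x^{(k+1)}-x^\star}^2\le C_1\norm{x^{(k)}-x^\star}^2+C_0,
\qquad C_0=\frac{2\eta\sigma^2\delta}{\mu}+\frac{\eta^2d}{1-\beta_2}.
\end{equation}
If $\beta_1^2<\beta_2$ and $0\le\kappa C_1<1$, then Adam is stable with the radius of \cite{sun},
\begin{equation}\label{eq:adam-radius}
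R=C_5r+\sqrt{\frac{1+3\kappa C_1}{(1-\kappa C_1)^2}r^2+\frac{2(C_2+C_3+C_1C_4)}{\mu-LC_1}} .
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof-adam}. The conditions for \eqref{eq:adam-radius} all come from the appendix of \cite{sun}. The inequality $\kappa C_1<1$ is required there when the constants are defined, and $C_1\in(0,1)$ is part of its Lemma 5. The inequality $\beta_1^2<\beta_2$ is needed for the step bound that it takes from \cite{cada}. Section \ref{sec:example} shows that the sign condition on $C_1$ cannot be dropped. We do not need the hypothesis $\eta\le1/L$ of \cite{sun}.

A finite radius exists even without these conditions. Put $\rho=\sqrt{\max(C_1,0)}<1$ and $R'=((1+\rho)r+\sqrt{C_0})/(1-\rho)$. If $\norm{x^{(k)}}\le R'$, then \eqref{eq:adam-drift} and Minkowski's inequality give $(\E_k\norm{x^{(k+1)}}^2)^{1/2}\le\rho(R'+r)+\sqrt{C_0}+r=R'$.

\section{A Numerical Example}\label{sec:example}
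This example is not used in the proofs. It shows that \eqref{eq:adam-radius} can fail to be a radius of stability when $C_1<0$. Take
\[
d=\mu=L=\eta=1,\qquad \epsilon=\sigma^2=\beta_2=\tfrac12,\qquad\beta_1=0,\qquad r^2=(1+\sqrt2)/3 .
\]
Then $C_1=-1$, $C_5=0$ and $C_2+C_3+C_1C_4=(1+\sqrt2)/2=3r^2/2$, so \eqref{eq:adam-radius} gives $R=r>\frac12$.

Run Adam with exact gradients on $f(x)=\frac12(x-r)^2$ from $x^{(0)}=r-\frac12$. By induction, $|x^{(k)}-r|\le\frac12$ and $0\le\hat v^{(k+1)}\le\frac14$, and each step multiplies $x^{(k)}-r$ by $1-(\frac12+\hat v^{(k+1)})^{-1/2}\in(-1,0)$. Hence Assumption \ref{as:adam} holds, but $0<x^{(k)}<R<x^{(k+1)}$ for every even $k$.

\section{Conclusions}
We gave direct proofs of the two stability theorems for open FL systems. Each rests on one expansion of a squared distance, measured from the origin for SGD and from the minimizer for Adam. The resulting inequalities recover the radii of \cite{sun}. They also give a smaller radius for SGD and a finite radius for Adam at every learning rate.

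\section{Omitted Proofs}\label{sec:proofs}
We drop the superscript $(k)$ and write $+$ in place of $(k+1)$.

\subsection{Proof of Theorem \ref{thm:sgd}}\label{sec:proof-sgd}
\begin{proof}
The upper bound in \eqref{eq:quad}, applied at $x^\star$ and then at $x$ with $\eta\le1/L$, gives
\[
f(0)\le\frac L2r^2,\qquad 0\le f\big(x-\eta\nabla f(x)\big)\le f(x)-\frac\eta2\norm{\nabla f(x)}^2 .
\]
The lower bound in \eqref{eq:quad} with $y=0$ therefore yields
\[
2\inn{\nabla f(x),x}\ge\mu\norm x^2+2f(x)-2f(0)\ge\mu\norm x^2+\eta\norm{\nabla f(x)}^2-Lr^2 .
\]
Expanding the square and using Assumption \ref{as:sgd}, we obtain
\begin{align*}
\E_k\norm{x-\eta g}^2&\le\norm x^2-2\eta\inn{\nabla f(x),x}+\eta^2\norm{\nabla f(x)}^2+\eta^2\sigma^2\\
&\le(1-\eta\mu)\norm x^2+\eta Lr^2+\eta^2\sigma^2 ,
\end{align*}
which is \eqref{eq:sgd-drift}. Its right side is a convex combination of $\norm x^2$ and $R_0^2$, so it is at most $R^2$ whenever both of these are. The radius \eqref{eq:sgd-radius} is at least $R_0$ because $R_0^2\le\kappa(r^2+\sigma^2/L^2)$.
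\end{proof}

\subsection{Proof of Theorem \ref{thm:adam}}\label{sec:proof-adam}
\begin{proof}
(i) \emph{Adam is SGD with a bounded error.} At all times, and for every coordinate $j$,
\[
\norm h\le\sigma,\qquad(1-\beta_2)[h]_j^2\le[\hat v]_j\le\sigma^2 .
\]
These bounds hold initially. The convex combinations and the maximum in \eqref{eq:adam} preserve the bounds by $\sigma$ and $\sigma^2$, and the remaining one is preserved because
\[
[\hat v^+]_j\ge\max\big\{[\hat v]_j,(1-\beta_2)[g]_j^2\big\}\ge(1-\beta_2)\max\big\{[h]_j^2,[g]_j^2\big\}\ge(1-\beta_2)[h^+]_j^2 .
\]
Write $x^+=x-\eta u$, where $u=Dh^+$ and $D=(\epsilon I+\operatorname{diag}\hat v^+)^{-1/2}$. The diagonal entries of $D$ lie in $[b,a]$. Hence
\begin{equation}\label{eq:error}
\norm u^2\le\frac d{1-\beta_2},\qquad
\norm{u-bg}=\norm{(D-bI)h^++b\beta_1(h-g)}\le\sigma\delta .
\end{equation}

(ii) \emph{Expanding the square.} Let $z=x-x^\star$. Strong convexity and $\norm{\nabla f(x)}=\norm{\E_kg}\le\sigma$ give
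\[
\mu\norm z^2\le\inn{z,\nabla f(x)}\le\sigma\norm z ,
\]
so $\norm z\le\sigma/\mu$. Together with \eqref{eq:error}, this shows that
\begin{align*}
\norm{z-\eta u}^2&=\norm z^2-2\eta b\inn{z,g}-2\eta\inn{z,u-bg}+\eta^2\norm u^2\\
&\le\norm z^2-2\eta b\inn{z,g}+C_0 .
\end{align*}
Since $\E_k\inn{z,g}=\inn{z,\nabla f(x)}\ge\mu\norm z^2$, taking expectations proves \eqref{eq:adam-drift}.

(iii) \emph{Matching the constants.} Put $q=\kappa C_1\in[0,1)$ and $K=\frac2\mu(C_2+C_3+C_1C_4)$. From $d\ge1$, $L\ge\mu$, $\beta_1^2<\beta_2$ and $a\ge b$, we get
\[
C_2\ge(1-C_1)C_4+\frac{\mu\eta^2d}{2(1-\beta_2)},\qquad
C_3+C_4=\tau\big(d(a-b)+2\beta_1a\big)\ge\eta\sigma^2\delta .
\]
Adding these gives $K\ge C_0$. Also $q\ge C_1\ge0$. As in \cite{sun}, the number $R$ in \eqref{eq:adam-radius} is the larger root of $q(R+r)^2+K=R^2-2rR$, and $R\ge C_5r\ge r$. If $\norm x\le R$, then $\norm z\le R+r$, and \eqref{eq:adam-drift} gives
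\[
\E_k\norm{x^+-x^\star}^2\le q(R+r)^2+K\le(R-r)^2 .
\]
By Minkowski's inequality, $(\E_k\norm{x^+}^2)^{1/2}\le(R-r)+\norm{x^\star}\le R$.
\end{proof}

\end{document}
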